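# Minimax Estimation of a Density and Its Derivatives with Unknown Discontinuity Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a density on $[0,1]$ has bounded $s$-Hölder norm between at most $K$ unknown points of a fixed interior interval, and that its derivatives of order below $\nu<s$ are continuous. No lower bound is imposed on the jumps or on the spacings of the points. When the parameters of this class are fixed and known, we determine the minimax rate, including logarithmic factors, for estimating any derivative of order below $s$ in any $L_p$ norm. The exponent is the value of a finite minimization problem. It is the same for $K$ unknown points as for $2K$ known points in least favourable position. For the density in the uniform norm, it is the usual exponent for smoothness $\min\{s,\nu+\lfloor\nu/(2K-1)\rfloor\}$. With one kink and any $s>2$, the rate is exactly $n^{-2/5}$. We also give a necessary and sufficient condition for adaptation, up to logarithms, over finitely many pairs $(K,s)$. It always holds for the density, but it can fail for a derivative.

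*Keywords.* Adaptation, change point, free knots, minimax rate, piecewise smooth density.
*AMS 2020 subject classifications.* Primary 62G07, 62C20; Secondary 41A15.

## 1. Introduction

Let $X_1,\ldots,X_n$ be a random sample from a density $f$ on $[0,1]$ which is smooth except at a few points, where $f$ or some of its derivatives jump. Cline and Hart (1991) showed how a known discontinuity point can be used to reduce the bias of a kernel estimator. This led Huh (2002) to estimate the location and size of a jump in $f^{(\nu)}$ by one-sided kernels. Müller (1992) followed a similar programme in regression. We study the question behind this programme: how well can $f$ and its derivatives be estimated when the discontinuity points are unknown?

Under squared error, finitely many discontinuities do not change the rate for $f$. See Hall and Patil (1995) and Donoho, Johnstone, Kerkyacharian and Picard (1996). The closest statistical work is that of Duval and Schmisser (2024), who bound the $L_p$ risk of variable-bandwidth kernel estimators for piecewise Hölder densities. Shrinking the bandwidth near a jump of $f^{(\nu)}$ amounts to treating $f$ there as a function of smoothness $\nu$, for which the exponent in the uniform norm is $\nu/(2\nu+1)$. On the other hand, the location can be estimated very accurately when the jump is bounded away from zero (Neumann, 1997; Goldenshluger, Tsybakov and Zeevi, 2006). One might therefore expect the exponent $s/(2s+1)$, where $s$ is the smoothness of the pieces.

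In general neither exponent is correct. Let $P(x)=(x-\tau)^\nu(x-\tau-\delta)^\nu$. Each of the functions
$$
P(x)1_{[x>\tau]},\qquad P(x)1_{[x>\tau+\delta]}
$$
has a single discontinuity point, at which the derivatives of order below $\nu$ are continuous. They differ only on an interval of length $\delta$, by an amount of order $\delta^{2\nu}$. So no estimator can make use of smoothness beyond $2\nu$ in the uniform norm. We will show that smoothness up to $2\nu$ can be used, and we will solve the problem for any fixed number of points and any derivative. For derivatives, the least favourable points may lie at several different scales.

We now specify the model. Fix integers $\nu\ge0$ and $K\ge1$, real numbers $s>\nu$ and $L>1$, and a closed interval $Q\subset(0,1)$ of positive length. Let $S$ be the largest integer smaller than $s$. For a finite set $T\subset Q$, let $\mathcal H(T,s,L)$ consist of the functions $g$ on $[0,1]$ with the following properties.

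(A.1) On each component of $[0,1]\setminus T$, $g$ is $S$ times differentiable, $|g^{(l)}|\le L$ for $0\le l\le S$, and $|g^{(S)}(x)-g^{(S)}(y)|\le L|x-y|^{s-S}$.

(A.2) At each point of $T$, the two one-sided limits of $g^{(l)}$ agree for $l<\nu$.

Let $\mathcal F_T$ be the set of densities in $\mathcal H(T,s,L)$, and let $\mathcal F(K,s)=\bigcup_{|T|=K}\mathcal F_T$. Jumps may vanish, so $K$ is only an upper bound on the number of discontinuity points. The model of Huh (2002) corresponds to $K=1$ and $s=\nu+1$.

Two related phenomena are known. For approximation of a continuous function with one kink from exact values on a fixed grid, there is a second-order barrier in the worst case (Aràndiga, Cohen, Donat and Dyn, 2005; Plaskota and Wasilkowski, 2009). It is the noiseless form of the above example with $\nu=1$. In regression with free-knot splines, Shen, Han and Han (2020) found that the number of knots needed to form a compactly supported spline separates a $\log\log n$ squared risk from a $\log n$ one. The same count appears in Corollary 2.1, where it determines a power of $n$. To our knowledge, the dependence of the minimax rate on $K$ has not been determined before for the classes $\mathcal F(K,s)$.

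Section 2 defines the estimator and states the results. Section 3 evaluates the rates in some examples, and Section 4 contains the proofs.

## 2. Density and Derivative Estimations

Fix an integer $0\le j<s$ and $1\le p\le\infty$, and put $\lambda=j-1/p$. We estimate $f^{(j)}$, defined piece by piece, in the norm $\|\cdot\|_p$ of $L_p[0,1]$. The constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters, and $n$ is assumed to be large.

We first define the exponents. A *chain* $\mathbf m$ of length $\ell\ge0$ is a sequence of integers
$$
\max(\nu,j)\le m_1\le\cdots\le m_\ell<s .
$$
Put $m_{\ell+1}=s$ and
$$
r_i=\max\Big\{\nu-\sum_{a=1}^i(m_a-\nu+1),\,-\frac12\Big\},\qquad
\rho(\mathbf m)=\frac{m_1-\lambda}{2s+1}\prod_{i=1}^{\ell}\frac{m_{i+1}-r_i}{m_i-r_i}. \tag{2.1}
$$
For $N\ge1$, define
$$
\rho_N=\rho_N(s)=\min\{\rho(\mathbf m):\ \mathbf m\text{ has length at most }N-1\}. \tag{2.2}
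$$
Thus $\rho_1=(s-\lambda)/(2s+1)$, and $\rho_N$ is nonincreasing in $N$.

A chain describes a way of hiding a perturbation of $f$. The perturbation starts at one discontinuity point. The $i$th further point adds a polynomial of degree $m_i$ and reduces the growth of the perturbation to order $x^{r_i}$. The value $-1/2$ means that the perturbation has been cancelled completely.

Next we define the estimator. Let $\mathcal D$ be the set of dyadic subintervals of $[0,1]$ of length at least $1/n$. For $I\in\mathcal D$, let $\varphi_{I,0},\ldots,\varphi_{I,S}$ be the orthonormal Legendre polynomials on $I$, extended by zero, and let $\Pi_I$ be the projection onto their span. The residual of a candidate density $u$ on $I$ is
$$
e_I(u)=\Big\|\frac1n\sum_{i=1}^n\sum_{l=0}^S\varphi_{I,l}(X_i)\varphi_{I,l}-\Pi_Iu\Big\|_\infty .
$$
Put
$$
\sigma(\delta,w)=\sqrt{\frac{w}{n\delta}}+\frac{w}{n\delta},\qquad
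w_0(\delta)=1+\min_{m\in\{\nu,\ldots,S,s\}}\big|\log(\delta n^{1/(2m+1)})\big|,
$$
and $w(I,T)=w_0(|I|)+\log\{1+\operatorname{dist}(I,T)/|I|\}$. Let $h=n^{-1/(2s+1)}$ and $\bar p=\max(p,3)$, and define
$$
Z(u,T)=\max_{I\in\mathcal D}\frac{e_I(u)}{\sigma(|I|,w(I,T))}
+h^{-s}\Big\{h\sum_{I\in\mathcal D:\,h/2<|I|\le h}e_I(u)^{\bar p}\Big\}^{1/\bar p}. \tag{2.3}
$$
The second term is omitted when $p=\infty$. We take $(\widehat f,\widehat T)$ to minimize $Z(u,T)$ to within 1 over $|T|=K$ and $u\in\mathcal F_T$. Since $Z$ depends continuously on finitely many coordinates of $(u,T)$, a measurable choice can be made from a countable dense set.

Calibration of residuals across scales is familiar from Dümbgen and Spokoiny (2001). In (2.3), a candidate must also fit more closely near its own discontinuity points. This is what gives the exact logarithmic factors. We make no claim about computational cost.

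**Theorem 2.1.** *Consider the classes defined by (A.1) and (A.2), with $0\le j<s$ and $1\le p\le\infty$.*

(i) *If the discontinuity points are unknown, then*
$$
\inf_{\widetilde g}\sup_{f\in\mathcal F(K,s)}E\|\widetilde g-f^{(j)}\|_p\asymp
R_n:=n^{-\frac{s-j}{2s+1}}+n^{-\rho_{2K}}+\Big(\frac{\log n}{n}\Big)^{\rho_K},
$$
*where the infimum is over all estimators. Moreover, $\sup_{f\in\mathcal F(K,s)}E\|\widehat f^{(j)}-f^{(j)}\|_p^q\lesssim R_n^q$ for each fixed $q\ge1$.*

(ii) *If they are known, then*
$$
\sup_{|T|=K}\inf_{\widetilde g}\sup_{f\in\mathcal F_T}E\|\widetilde g-f^{(j)}\|_p\asymp
n^{-\frac{s-j}{2s+1}}+n^{-\rho_{K}}+\Big(\frac{\log n}{n}\Big)^{\rho_1}.
$$

As far as the power of $n$ is concerned, not knowing the points has the same effect as doubling their number. If $j\ge\nu$ and $p=\infty$, then $\rho_{2K}=0$ and no estimator is uniformly consistent. For the density itself, (2.2) has a closed form. Let
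$$
s_1=s,\qquad s_N=\min\Big\{s,\ \nu+\Big\lfloor\frac{\nu}{N-1}\Big\rfloor\Big\}\quad(N\ge2).
$$

**Corollary 2.1.** *In Theorem 2.1, let $j=0$. If $p\le2$, then $R_n\asymp n^{-s/(2s+1)}$. If $p>2$, then $\rho_N=(s_N+1/p)/(2s_N+1)$. In particular, for $p=\infty$,*
$$
R_n\asymp\begin{cases}n^{-s_{2K}/(2s_{2K}+1)},& s_{2K}<s_K,\\[2pt]
(\log n/n)^{s_{2K}/(2s_{2K}+1)},& s_{2K}=s_K.\end{cases}
$$

**Corollary 2.2.** *In Theorem 2.1, let $p=\infty$ and $j<\nu$. The classical rate $(\log n/n)^{(s-j)/(2s+1)}$ is attainable on $\mathcal F(K,s)$ if and only if*
$$
s\le\nu+\Big\lfloor\frac{\nu-j}{2K-1}\Big\rfloor .
$$

Hence, when $K=1$ and $s=\nu+1$, an estimated location gives the same rates as the true one for all the continuous derivatives. With smoother pieces this is no longer so.

Theorem 2.1 also gives the rate for the location itself. Let $\mathcal F_\Delta$ consist of the densities in $\mathcal F(1,s)$ whose $j$th derivative has a jump of absolute size at least $\Delta$ at the discontinuity point $\tau$.

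**Corollary 2.3.** *Let $\nu\le j<s$, and let $\Delta>0$ be a sufficiently small constant. Then*
$$
\inf_{\widetilde\tau}\sup_{f\in\mathcal F_\Delta}E|\widetilde\tau-\tau|\asymp n^{-\alpha},\qquad
\alpha=\begin{cases}\dfrac1{2j+1},& j\ge2\nu,\\[8pt]
\dfrac{s+j-2\nu+1}{(2j-2\nu+1)(2s+1)},& j<2\nu.\end{cases}
$$

The rate $n^{-1/(2j+1)}$ appears in Raimondo (1998) and, for even $j$, in Huh (2002). It is minimax exactly when $\nu\le j/2$. For $\nu=j\ge1$ we recover the faster rates of Neumann (1997) and Goldenshluger et al. (2006). The extreme cases $\nu=0$ and $\nu=j$ were contrasted for piecewise polynomials by Chen (2021) and by Yu, Chatterjee and Xu (2020). The corollary supplies the cases in between.

Finally we consider adaptation. Keep $\nu,j,p,L$ and $Q$ fixed. Take finitely many pairs $(K^{(a)},s^{(a)})$ with $K^{(a)}\ge1$ and $s^{(a)}>\max(\nu,j)$. The minimax exponent on $\mathcal F^{(a)}=\mathcal F(K^{(a)},s^{(a)})$ is
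$$
\beta_a=\min\Big\{\frac{s^{(a)}-j}{2s^{(a)}+1},\ \rho_{2K^{(a)}}(s^{(a)})\Big\}.
$$
Consider the condition
$$
\rho_{K^{(a)}+K^{(b)}}\big(\min(s^{(a)},s^{(b)})\big)\ge\min(\beta_a,\beta_b)\quad\text{for all }a,b. \tag{2.4}
$$
Its left side plays the role of the between-class modulus of Cai and Low (2005).

**Theorem 2.2.** *For any such finite family the following statements hold.*

(i) *Under (2.4), a single estimator has maximal risk $O\{(\log n/n)^{\beta_a}\}$ on every $\mathcal F^{(a)}$.*

(ii) *If (2.4) fails, then for some $\varepsilon>0$,*
$$
\inf_{\widetilde g}\max_a\ n^{\beta_a}\sup_{f\in\mathcal F^{(a)}}E\|\widetilde g-f^{(j)}\|_p\gtrsim n^\varepsilon .
$$

(iii) *Condition (2.4) holds if $j=0$, or if all $s^{(a)}$ are equal, or if all $K^{(a)}$ are equal.*

## 3. Numerical Examples

The values in this section are computed exactly from the formulas of Section 2. Table 3.1 illustrates Corollary 2.1. As $K$ grows, the exponent first falls to $\nu/(2\nu+1)$, and the logarithm appears later.

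TABLE 3.1 *Minimax rates for $f$ in the uniform norm when $s>2\nu$*

| | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K\ge5$ |
|---|---|---|---|---|---|
| $\nu=1$ | $n^{-2/5}$ | $n^{-1/3}$ | $(\log n/n)^{1/3}$ | $(\log n/n)^{1/3}$ | $(\log n/n)^{1/3}$ |
| $\nu=2$ | $n^{-4/9}$ | $n^{-2/5}$ | $n^{-2/5}$ | $(\log n/n)^{2/5}$ | $(\log n/n)^{2/5}$ |
| $\nu=3$ | $n^{-6/13}$ | $n^{-4/9}$ | $n^{-3/7}$ | $n^{-3/7}$ | $(\log n/n)^{3/7}$ |

The second example shows that chains with unequal entries are needed. Let $\nu=4$, $j=3$, $p=\infty$, $K=2$ and $s=12$. By (4.1) below, a chain has $\rho(\mathbf m)\ge2/11$ unless $m_1=m_2=4$. Table 3.2 lists the remaining chains of length at most 3.

TABLE 3.2 *Values of $\rho(\mathbf m)$ for $\nu=4$, $j=3$, $p=\infty$, $s=12$*

| chain | $(4,4)$ | $(4,4,4)$ | $(4,4,5)$ | $(4,4,m)$, $m\ge6$ |
|---|---|---|---|---|
| $\rho(\mathbf m)$ | $1/5$ | $11/75$ | $18/125$ | $(m-2)/(4m+2)\ge2/13$ |

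The minimax rate is therefore $n^{-18/125}$. In the least favourable pair constructed in Section 4, three of the four discontinuity points are at mutual distances of order $n^{-18/125}$. The fourth is at distance of order $n^{-12/125}$ from them.

For the same $\nu$, $j$ and $p$, the class $\mathcal F(1,5)$ has exponent $2/11$. Since $\rho_3(5)=3/22<18/125<2/11$, condition (2.4) fails for the pair $\mathcal F(1,5)$, $\mathcal F(2,12)$. Every estimator of $f'''$ loses a power of $n$ on one of these two classes.

## 4. Proofs

We begin with three elementary remarks. First,
$$
\frac{m'-r}{m-r}\ge\frac{m'-r'}{m-r'}\qquad\text{if } r'\le r<m\le m'. \tag{4.1}
$$
Taking $r'=-1/2$ gives $\rho(\mathbf m)\ge(m_1-\lambda)/(2m_1+1)$. For $j=0$ this is at least $\min(1/2,1/p)$. Now $\lambda\le-1/2$ only when $j=0$ and $p\le2$. In that case we may replace $p$ by some $p'\in(2,3)$ with $1/p'>s/(2s+1)$ for every $s$ under consideration. This increases the loss and does not change the order of the asserted rates. *In the upper bounds we therefore assume $\lambda>-1/2$.*

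Second, for a chain and a number $n_*>1$, define scales $t_1\le\cdots\le t_{\ell+1}$ by
$$
t_{\ell+1}=n_*^{-1/(2s+1)},\qquad t_i^{m_i-r_i}=t_{i+1}^{m_{i+1}-r_i}. \tag{4.2}
$$
Then $t_1^{m_1-\lambda}=n_*^{-\rho(\mathbf m)}$. Also $t_i=t_{i+1}$ if $m_i=m_{i+1}$, and $t_i=n_*^{-1/(2m_i+1)}$ if $r_i=-1/2$. Deleting the entries after the first index with $r_i=-1/2$ does not change $\rho(\mathbf m)$.

Third, let $I\subset I'$ be intervals of comparable lengths. If $v^{(S)}$ has bounded $(s-S)$-Hölder constant on $I'$, then
$$
|I|^l\sup_{I'}|v^{(l)}|\lesssim\|\Pi_Iv\|_\infty+|I|^s,\qquad 0\le l\le S. \tag{4.3}
$$
This follows from Taylor's formula and the equivalence of norms on polynomials of degree at most $S$.

Five lemmas precede the proofs of the theorems.

**Lemma 4.1.** *For each $q\ge1$, $E_fZ(f,T)^q$ is bounded uniformly in $n$, $|T|=K$ and $f\in\mathcal F_T$.*

*Proof.* We have $|\varphi_{I,l}|\lesssim|I|^{-1/2}$ and $E\varphi_{I,l}(X_1)^2\le L$. Bernstein's inequality gives
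$$
P\{e_I(f)>C\sigma(|I|,x)\}\le2(S+1)e^{-x},\qquad x>0. \tag{4.4}
$$
At each dyadic length, $\sum_I\{1+\operatorname{dist}(I,T)/|I|\}^{-2}\lesssim1$. The sum of $e^{-2w_0(\delta)}$ over dyadic $\delta$ is also bounded. Hence $\sum_{I\in\mathcal D}e^{-2w(I,T)}\lesssim1$.

For $z\ge2$, apply (4.4) with $x=zw(I,T)$. Since $w\ge1$ and $\sigma(\delta,zw)\le z\sigma(\delta,w)$, the first term of (2.3) exceeds $Cz$ with probability $O(e^{-z})$. For $|I|\asymp h$, (4.4) bounds every moment of $h^{-s}e_I(f)$. Jensen's inequality then bounds the moments of the second term. □

The next lemma is a form of the classical apolarity of polynomials. Fix $m\ge\nu$. To $P(y)=\sum_{l=0}^mc_ly^l$ associate the linear functional $\Lambda_P$ on polynomials in $t$ of degree at most $m$ given by
$$
\Lambda_P(t^{m-l})=(-1)^{m-l}c_l\Big/\binom ml .
$$
It is the unique functional which maps $(y-t)^m$ to $P(y)$ for all $y$. We say that a monic polynomial $\omega$ *annihilates* $P$ if $\Lambda_P$ vanishes on all multiples of $\omega$ of degree at most $m$. This relation is preserved under limits of $P$ and of $\omega$, the degree of $\omega$ being fixed.

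**Lemma 4.2.** *Let $\mu=m-\nu+1$.*

(i) *If $P=P_1+\cdots+P_k$, where $P_i$ has degree at most $m$ and is divisible by $(y-u_i)^\nu$, then $\prod_i(t-u_i)^\mu$ annihilates $P$.*

(ii) *If $t^a$ annihilates $P$, then $c_l=0$ for $l\le m-a$.*

(iii) *Suppose that $\omega$ has degree $a$, annihilates $P$ and satisfies $\omega(0)\ne0$. If $a$ consecutive numbers among $c_0,\ldots,c_m$ vanish, then $P=0$.*

*Proof.* The functional associated with $(y-u)^l$ is a multiple of $\phi\mapsto\phi^{(m-l)}(u)$. For $l\ge\nu$ the order of this derivative is less than $\mu$, which proves (i). Part (ii) is immediate. In (iii), the numbers $\Lambda_P(t^i)$, $0\le i\le m$, satisfy a linear recurrence of order $a$ whose first and last coefficients are nonzero. It can be run in both directions from $a$ consecutive zeros. □

In the next two lemmas we work along sequences and sort points by the orders of magnitude of their distances, as Heinrich and Kahn (2018) did for finite mixtures. We write $a\ll b$ if $a/b\to0$. Only finitely many sequences will be compared. By passing to subsequences, we assume that each is either positive or identically zero, and that any two positive ones satisfy $a\ll b$ or $b\lesssim a$.

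Consider a sequence of functions $g\in\mathcal H(T,s,M)$, with $M$ and $|T|$ fixed. For $\tau\in T$, let
$$
P_\tau(x)=\sum_{l=\nu}^S\frac{g^{(l)}(\tau+)-g^{(l)}(\tau-)}{l!}(x-\tau)^l .
$$
These jump polynomials have bounded coefficients. Fix $\tau\in T$. For a sequence $d\to0$, put
$$
J_{\tau,d}=\sum_{\tau'\in T:\ |\tau'-\tau|\ll d}P_{\tau'} .
$$
For $P(x)=\sum_lc_l(P)(x-\tau)^l$, write $|P|_d=\max_l|c_l(P)|d^l$. We say that $P$ has *order at least $r$ at scale $d$* if $|c_l(P)|d^l\ll|P|_d$ for all $0\le l<r$.

**Lemma 4.3.** *Let $J=J_{\tau,d}$ and $A=|J|_d>0$. Let $\nu\le m\le S$ and $\mu=m-\nu+1$, and suppose that $m=S$ or $A\gg d^{m+1}$.*

(i) *If $J$ is a sum of $i$ jump polynomials, then it has order at least $\nu-(i-1)\mu$ at scale $d$.*

(ii) *Suppose that $J$ has order at least $r$ at scale $d$, where $r\le\nu$ is an integer. Suppose that exactly $k\ge1$ points of $T$ satisfy $|\tau'-\tau|\asymp d$, and that $r'=r-k\mu\ge0$. Let $J'$ be the sum of $J$ and their jump polynomials. Then, for $d'\gg d$,*
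$$
|J'|_{d'}\gtrsim A(d'/d)^{r'},
$$
*and $J'$ has order at least $r'$ at scale $d'$.*

*Proof.* If $|\tau'-\tau|\lesssim d$, deleting from $P_{\tau'}$ the powers of $x-\tau'$ above $m$ changes it by $o(A)$ in the norm $|\cdot|_d$. We may therefore apply Lemma 4.2(i) before taking each of the limits below.

For (i), let $U(y)$ be a subsequential limit of $J(\tau+dy)/A$. It has degree at most $m$ and is annihilated by $t^{i\mu}$. By Lemma 4.2(ii), its coefficients vanish in degrees up to $m-i\mu=\nu-(i-1)\mu-1$.

For (ii), put $A^*=\max(A,|J'|_d)$. We claim that
$$
\max_{l\ge r'}|c_l(J')|d^l\gtrsim A^*. \tag{4.5}
$$
Suppose not, and take limits $U$ and $V$ of $J(\tau+dy)/A^*$ and $J'(\tau+dy)/A^*$. They are not both zero. The polynomial $U$ contains only degrees at least $r$, and $V$ only degrees below $r'$.

The difference $V-U$ has degree at most $m$. It is annihilated by a polynomial of degree $k\mu$ whose roots are the nonzero limits of $(\tau'-\tau)/d$. Its $k\mu$ coefficients in degrees $r',\ldots,r-1$ vanish. Lemma 4.2(iii) gives $V=U$, so both are zero, a contradiction.

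By (4.5), $|J'|_{d'}\gtrsim A^*(d'/d)^{r'}$. The terms of degree below $r'$ contribute at most $A^*(d'/d)^{r'-1}$. Both assertions follow. □

The following deterministic inequality is the main step. Put $\bar h=(\log n/n)^{1/(2s+1)}$.

**Lemma 4.4.** *Let $\lambda>-1/2$, $1\le K_0\le N$ and $M<\infty$ be fixed. Let $g\in\mathcal H(T,s,M)$ with $|T|\le N$. Let $D(x)$ be the distance from $x$ to the $(K_0+1)$th nearest point of $T$, with $D=\infty$ if $|T|\le K_0$. Suppose that, for all $I\in\mathcal D$,*
$$
\|\Pi_Ig\|_\infty\le M\sigma\Big(|I|,\ \min\Big\{\log n,\ w_0(|I|)+\log\Big(1+\frac{\inf_ID}{|I|}\Big)\Big\}\Big). \tag{4.6}
$$
*Let $T^+=\{x:\operatorname{dist}(x,T)\le\bar h\}$. Then $|g^{(j)}|\lesssim\bar h^{s-j}$ outside $T^+$, and*
$$
\|g^{(j)}\|_{L_p(T^+)}\lesssim R:=n^{-\rho_N}+(\log n/n)^{\rho_{K_0}}. \tag{4.7}
$$

*Proof.* We have $\sigma(\bar h,\log n)\asymp\bar h^s$ and $\bar h^{s-\lambda}=(\log n/n)^{\rho_1}\le R$. The first assertion follows from (4.3), applied on the dyadic interval of length in $(\bar h/2,\bar h]$ which contains the point in question.

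If (4.7) were false, there would be a sequence $(n,T,g)$ along which the ratio of its two sides tends to infinity. Since $|g^{(j)}|\le M$, we would have $n\to\infty$. It is thus enough to prove (4.7) along a subsequence of an arbitrary sequence with $n\to\infty$.

Let $G_0,G_1,\ldots$ be the components of $[0,1]\setminus T$, from left to right. The function $g_0=g-\sum_\tau P_\tau1_{[x>\tau]}$ has an $S$th derivative with bounded Hölder constant on all of $[0,1]$. The same is true of $g_a$, the sum of $g_0$ and the first $a$ jump polynomials. We have $g=g_a$ on $G_a$.

*Step 1: bounds at a single scale.* Fix $\tau\in T$ and $d\lesssim\bar h$. We show that
$$
|J_{\tau,d}|_d\lesssim d^s+\begin{cases}\sigma(d,\log n)&\text{always},\\ \sigma(d,w_0(d))&\text{if }D(\tau)\lesssim d.\end{cases} \tag{4.8}
$$
If $d\lesssim1/n$, the right side is bounded below and there is nothing to prove. Otherwise write $J_{\tau,d}=g_a-g_b$, where $G_b$ and $G_a$ are the components adjacent to the cluster $\{\tau':|\tau'-\tau|\ll d\}$. Each contains an interval of $\mathcal D$ of length $\asymp d$ within distance $O(d)$ of $\tau$. Apply (4.3) and (4.6) to $g_a$ and $g_b$ on these intervals, with $I'\supset[\tau-d,\tau+d]$. This proves (4.8).

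Define $h_\tau=\min\{\max(h,D(\tau)),\bar h\}$. Then
$$
|J_{\tau,d}|_d\lesssim d^s\qquad\text{if }h_\tau\lesssim d\lesssim\bar h. \tag{4.9}
$$
Indeed, if $D(\tau)\ge\bar h$, then $d\asymp\bar h$ and the first bound in (4.8) applies. Otherwise $d\gtrsim\max(h,D(\tau))$. The second bound then applies, and $w_0(d)\lesssim d/h$ gives $\sigma(d,w_0(d))\lesssim h^s\lesssim d^s$.

*Step 2: construction of a chain.* Let $d_1\ll\cdots\ll d_{\bar b}$ represent the distinct orders of magnitude of the nonzero distances $|\tau'-\tau|$ which are $\ll h_\tau$. Let $k_b$ be the number of points at distance $\asymp d_b$. Put $d_{\bar b+1}=h_\tau$ and
$$
J_b=J_{\tau,d_b},\qquad A_b=|J_b|_{d_b},\qquad
\Gamma=\max_{1\le b\le\bar b+1}\min(A_b,d_b^j)\,d_b^{-\lambda}.
$$
In this step and the next we prove that
$$
\Gamma\lesssim R. \tag{4.10}
$$
We may assume that $\Gamma>0$ and that the maximum is attained at a fixed index $b_0$. If $b_0=\bar b+1$, then (4.9) gives (4.10). Suppose that $b_0\le\bar b$.

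Start at $b=b_0$, with $B_{b_0}=\min(A_{b_0},d_{b_0}^j)$ and the empty chain. At stage $b$ proceed as follows.

1. Let $m(b)$ be the largest integer not exceeding $S$ such that $B_b\lesssim d_b^{m(b)}$.
2. Append $m(b)$ to the chain $k_b$ times, or $k_1+\cdots+k_{b_0}$ times if $b=b_0$. Let $r(b)$ be the last of the resulting numbers $r_i$ in (2.1).
3. If $r(b)=-1/2$, stop. Otherwise put $B_{b+1}=B_b(d_{b+1}/d_b)^{r(b)}$, and go on to stage $b+1$ unless $b=\bar b$.

Since $A_{b_0}\lesssim d_{b_0}^\nu$, we have $m(b_0)\ge\max(\nu,j)$. Since $r(b)<m(b)$, we have $B_{b+1}\lesssim d_{b+1}^{m(b)}$, so the $m(b)$ are nondecreasing. Thus the procedure produces a chain $\mathbf m$.

Whenever $B_{b+1}$ is defined,
$$
A_{b+1}\gtrsim B_{b+1},\quad\text{and }J_{b+1}\text{ has order at least }r(b)\text{ at scale }d_{b+1}. \tag{4.11}
$$
This follows by induction from Lemma 4.3(ii), with Lemma 4.3(i) supplying the order of $J_{b_0}$. The lemma applies because either $m(b)=S$ or $A_b\gtrsim B_b\gg d_b^{m(b)+1}$.

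We also have $r(b_0)\le\lambda$. Otherwise $r(b_0)\ge0$, so $B_{b_0+1}$ is defined. It satisfies $B_{b_0+1}\lesssim\min(A_{b_0+1},d_{b_0+1}^j)$ and $B_{b_0+1}d_{b_0+1}^{-\lambda}\gg\Gamma$, contrary to the definition of $\Gamma$. Set $r(b_0-1)=\lambda$. At every stage we now have
$$
r(b)\le r(b-1)\le m(b),\qquad r(b-1)>-1/2.
$$

*Step 3: evaluation of the chain.* Let $b_1$ be the last stage. The chain has length $\ell=k_1+\cdots+k_{b_1}\le N-1$. If $\ell<K_0$, put $n_*=n/\log n$. If $\ell\ge K_0$, put $n_*=n$. In the latter case $D(\tau)\lesssim d_{b_1}\ll h_\tau$, which forces $h_\tau=h$. In both cases,
$$
n_*^{-\rho(\mathbf m)}\le R,\qquad h_\tau\le n_*^{-1/(2s+1)}.
$$
Let $t(b)$ be the common scale (4.2) of the entries appended at stage $b$. We prove, by downward induction from $b_1$ to $b_0$, that
$$
B_bd_b^{-r(b-1)}\lesssim t(b)^{m(b)-r(b-1)}. \tag{4.12}
$$
If $d_b\le t(b)$, this follows from $B_b\lesssim d_b^{m(b)}$. Suppose that $\xi=d_b/t(b)>1$.

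If $r(b)\ge0$, then
$$
B_bd_b^{-r(b)}=B_{b+1}d_{b+1}^{-r(b)}\lesssim t(b)^{m(b)-r(b)}.
$$
For $b<\bar b$, the inequality comes from the induction hypothesis and (4.2). For $b=\bar b$, it comes from $B_{\bar b+1}\lesssim A_{\bar b+1}\lesssim h_\tau^s$, together with $h_\tau\le t_{\ell+1}$ and (4.2). Multiplying by $d_b^{r(b)-r(b-1)}\le t(b)^{r(b)-r(b-1)}$ gives (4.12).

If $r(b)=-1/2$, then $b=b_1$ and $t(b)=n_*^{-1/(2m(b)+1)}$. Use the first bound in (4.8) when $n_*=n/\log n$. When $n_*=n$, use the second bound and $w_0(d_b)\le1+\log\xi$. Since $d_b^s\lesssim(n_*d_b)^{-1/2}$, in either case
$$
B_b\lesssim A_b\lesssim t(b)^{m(b)}\Big(\frac{1+\log\xi}{\xi}\Big)^{1/2}\lesssim t(b)^{m(b)}\xi^{r(b-1)}.
$$
The last step uses $r(b-1)>-1/2$. This is again (4.12).

At $b=b_0$, (4.12) states that $\Gamma\lesssim t_1^{m_1-\lambda}=n_*^{-\rho(\mathbf m)}$. This proves (4.10).

*Step 4: from jumps to pieces.* Let $\gamma_a=\min(|G_a|,\bar h)$. We prove by induction on $a$ that
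$$
|g_a^{(j)}(x)|\lesssim R\gamma_a^{-1/p} \tag{4.13}
$$
for $x$ within any fixed multiple of $\gamma_a$ of an endpoint of $G_a$ belonging to $T$. If $\gamma_a\asymp\bar h$, then (4.3) and (4.6) give the bound $\bar h^{s-j}\le R\bar h^{-1/p}$. This covers the two outer components, because $T\subset Q$.

Otherwise let $\tau$ be the left endpoint of $G_a$, and put $d=\gamma_a=|G_a|$. Either $d\asymp d_b$ for some $b$ in Step 2, or $d\gtrsim h_\tau$. The coefficients of $J_{\tau,d}$ are bounded. Hence (4.10) or (4.9) gives, for $|x-\tau|\lesssim d$,
$$
|J_{\tau,d}^{(j)}(x)|\lesssim d^{-j}\min(|J_{\tau,d}|_d,d^j)\lesssim Rd^{-1/p}.
$$
Moreover $g_a=g_{a'}+J_{\tau,d}$, where $a'<a$, $\gamma_{a'}\gtrsim d$, and the right endpoint of $G_{a'}$ is within $o(d)$ of $\tau$. So (4.13) for $a'$ implies (4.13) for $a$.

The set $G_a\cap T^+$ has measure at most $2\gamma_a$, and (4.13) holds on it. Summing over $a$ proves (4.7). □

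We now show that every chain is realized by a perturbation.

**Lemma 4.5.** *Fix a chain $\mathbf m$ of length $\ell$. Let $n_*$ be large and $h_*=n_*^{-1/(2s+1)}$. There is a function $\psi$ on the line, supported in $[0,h_*]$, which satisfies (A.1) and (A.2) with at most $\ell+1$ discontinuity points and a constant independent of $n_*$, such that*
$$
\|\psi\|_2^2\lesssim1/n_*,\qquad\|\psi^{(j)}\|_p\gtrsim n_*^{-\rho(\mathbf m)}.
$$
*For $\ell=0$ it has no discontinuity point.*

*Proof.* For $\ell=0$, take $h_*^s\phi(x/h_*)$ with a smooth bump $\phi$. Let $\ell\ge1$. We may assume that $r_i\ge0$ for $i<\ell$. For a small constant $\eta\in(0,1/2)$, put
$$
u_0=0,\qquad u_i=\eta^{\ell+1-i}t_i,\qquad B_1=u_1^{m_1},\qquad B_{i+1}=B_i(u_{i+1}/u_i)^{r_i}.
$$
Then $u_i\le\eta u_{i+1}$. Once $\eta$ is fixed, (4.2) gives $B_i\asymp u_i^{m_i}$ for $1\le i\le\ell+1$.

Let $\mathcal V_m$ be the space of multiples of $(y-1)^\nu$ of degree at most $m$. It has dimension $m-\nu+1$. By Lemma 4.2, any $m-\nu+1$ consecutive coefficients among those of degrees $0,\ldots,m$ are coordinates on it. Define sets of integers
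$$
E_1=\{l:r_1<l<\nu\},\qquad E_i=\{l:r_i<l\le r_{i-1}\}\quad(2\le i\le\ell).
$$
Then $|E_1|\le m_1-\nu$ and $|E_i|\le m_i-\nu+1$. Hence there are fixed affine maps $z_i\mapsto W_i\in\mathcal V_{m_i}$, for $z_i\in\mathbb R^{E_i}$, such that the coefficients of $W_i$ indexed by $E_i$ equal $z_i$. We can also take $W_1$ to be monic of degree $m_1$, by choosing it in $(y-1)^{m_1}+\mathcal V_{m_1-1}$.

Put $P_i(x)=B_iW_i(x/u_i)$. We choose the $z_i$ so that $P_1+\cdots+P_\ell$ has no terms of degree strictly between $r_\ell$ and $\nu$. Writing $W_{a,l}$ for the coefficients of $W_a$, the equations are
$$
\sum_{a=1}^{\ell}\frac{B_au_a^{-l}}{B_iu_i^{-l}}\,W_{a,l}=0,\qquad l\in E_i,\quad1\le i\le\ell. \tag{4.14}
$$
The ratio of the weights with indices $a+1$ and $a$ is $(u_{a+1}/u_a)^{r_a-l}$. So the weights in (4.14) are at most 1 for $a<i$, and at most $\eta$ for $a>i$. The matrix of the system is therefore within $O(\eta)$ of a block triangular matrix with identity diagonal blocks and bounded entries. The constant terms are bounded. For small $\eta$ there is a solution, bounded uniformly in $\eta$ and $n_*$.

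Let $P_0$ be minus the sum of the terms of degree at least $\nu$ in $P_1+\cdots+P_\ell$. By the same comparison of weights, its coefficient of $x^{m_1}$ is $-1+O(\eta)$. Fix $\eta$ so that this is at most $-1/2$. Each $P_i$, $0\le i\le\ell$, is divisible by $(x-u_i)^\nu$. All of them have bounded coefficients, because $B_i\asymp u_i^{m_i}$.

The sum $J=P_0+\cdots+P_\ell$ is zero if $r_\ell=-1/2$. Otherwise it has degree at most $r_\ell$, and its $l$th coefficient is $O(B_\ell u_\ell^{-l})$. Hence $|J|\lesssim B_\ell$ on $[0,u_\ell]$, and $|J|\lesssim B_{\ell+1}\asymp h_*^s$ on $[0,h_*]$.

Take a smooth $\chi$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$, and set
$$
\psi(x)=\chi(x/h_*)\sum_{i=0}^{\ell}P_i(x)1_{[x>u_i]}.
$$
To the left of $u_\ell$, its pieces are polynomials with bounded coefficients. To the right, its $l$th derivative is $O(h_*^{s-l})$ for $l\le S+1$. Thus (A.1) and (A.2) hold with a bounded constant.

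On $(u_{i-1},u_i)$, $i\le\ell$, we have $\psi=J-\sum_{a\ge i}P_a$. This is $O(B_\ell)$, since $B_1\le\cdots\le B_\ell$. Since $r_\ell\ge-1/2$, we have $B_\ell^2u_\ell\le B_{\ell+1}^2h_*$. It follows that $\|\psi\|_2^2\lesssim h_*^{2s+1}=1/n_*$.

Finally, $\psi=P_0$ on $(0,u_1)$ and $m_1\ge j$. Equivalence of norms on polynomials gives $\|\psi^{(j)}\|_p\gtrsim u_1^{m_1-\lambda}\asymp n_*^{-\rho(\mathbf m)}$. □

**Proof of Theorem 2.1.** *Upper bounds.* Let $f\in\mathcal F_T$, $Z_0=Z(f,T)$ and $g=(\widehat f-f)/(2Z_0+1)$. Then $g\in\mathcal H(T\cup\widehat T,s,2L)$. Since $Z(\widehat f,\widehat T)\le Z_0+1$,
$$
\|\Pi_Ig\|_\infty\le\sigma\big(|I|,\max\{w(I,T),w(I,\widehat T)\}\big),\qquad I\in\mathcal D.
$$
All the weights are $O(\log n)$. Any $K+1$ points of $T\cup\widehat T$ include a point of $T$ and a point of $\widehat T$. Hence (4.6) holds for $T\cup\widehat T$, with $N=2K$, $K_0=K$ and a nonrandom $M$. By Lemma 4.4, the norm of $g^{(j)}$ on $(T\cup\widehat T)^+$ is $O(R_n)$.

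If $p=\infty$, the same lemma gives the bound $\bar h^{s-j}\le R_n$ on the rest of $[0,1]$. If $p<\infty$, cover the rest by dyadic intervals of length in $(h/2,h]$ which contain no point of $T\cup\widehat T$. By (4.3) and the second term of (2.3), the norm there is at most a constant times
$$
h^{-j}\Big[\Big\{h\sum_I\|\Pi_Ig\|_\infty^{\bar p}\Big\}^{1/\bar p}+h^s\Big]\lesssim h^{s-j}.
$$
Thus $\|\widehat f^{(j)}-f^{(j)}\|_p\lesssim(1+Z_0)R_n$, and Lemma 4.1 gives the upper bound in (i). For (ii), minimize (2.3) with $T$ fixed, and use Lemma 4.4 with $N=K$ and $K_0=1$.

*Lower bounds.* We use the standard testing bounds in Tsybakov (2009, Chapter 2). The minimax risk is at least a constant times $d$ in each of the following situations:

- two targets are $d$ apart, and the Kullback–Leibler divergence of the corresponding sample laws is at most 1;
- $M+1\ge3$ targets are pairwise $d$ apart, and the divergences from one of the sample laws are at most $(\log M)/10$.

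For densities $f,f'\ge1/2$, the divergence of the sample laws is at most $2n\|f-f'\|_2^2$. Below, $\kappa>0$ is a sufficiently small constant, and $f_v=1+\kappa(v-\int_0^1v)$. If $v$ vanishes on at least half of $[0,1]$, then $\|v-c\|_p\ge\|v\|_p/3$ for every constant $c$. So centering does not affect the separations when $j=0$.

The term $n^{-(s-j)/(2s+1)}$ is classical. Consider $1+\kappa h^s\sum_{0\le i<\lfloor1/h\rfloor}\theta_i\phi(x/h-i)$, where $\theta_i\in\{0,1\}$ and $\phi\neq0$ is smooth, has mean zero and is supported in $(0,1)$. The Varshamov–Gilbert bound selects $e^{c/h}$ of these densities whose $j$th derivatives are pairwise $\gtrsim h^{s-j}$ apart in $L_1$. Their divergences are $O(\kappa^2/h)$, as required.

For the logarithmic term, take $\psi$ from Lemma 4.5 for a chain attaining $\rho_K$, with $n_*=n/\log n$. Place $M\asymp1/\bar h$ translates $\psi_a$ with disjoint supports inside $Q$. The densities $1$ and $f_{\psi_a}$ belong to $\mathcal F(K,s)$. Their $j$th derivatives are pairwise $\gtrsim(\log n/n)^{\rho_K}$ apart, the divergences are $O(\kappa^2\log n)$, and $\log M\asymp\log n$. This gives the last term in (i). The empty chain gives the last term in (ii).

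For the middle term, take a chain attaining $\rho_{2K}$, with $n_*=n$, and translate $\psi$ into $Q$. Split its discontinuity points into sets $T$ and $T'$ of at most $K$ points each. With $P_\tau$ denoting the jump polynomials of $\psi$, put
$$
v=\sum_{\tau\in T}P_\tau1_{[x>\tau]}. \tag{4.15}
$$
Then $v\in\mathcal H(T,s,C)$ and $v-\psi\in\mathcal H(T',s,C)$ for a constant $C$. So $f_v$ and $f_{v-\psi}$ both belong to $\mathcal F(K,s)$. Their divergence is $O(\kappa^2)$, and their $j$th derivatives are $\gtrsim n^{-\rho_{2K}}$ apart. For (ii), take a chain attaining $\rho_K$, and compare $1$ with $f_\psi$. These lie in a common $\mathcal F_T$. □

**Proof of Corollary 2.1.** The case $p\le2$ follows from the remark after (4.1). Let $p>2$, so that $-1/2<\lambda\le0$. If all the $r_i$ of a chain are nonnegative, then (4.1) with $r'=\lambda$ gives $\rho(\mathbf m)\ge\rho_1$.

Otherwise we may assume that only $r_\ell$ is negative, and the same inequality gives $\rho(\mathbf m)\ge(m_\ell-\lambda)/(2m_\ell+1)$. This case requires $(N-1)(m_\ell-\nu+1)>\nu$, that is, $m_\ell\ge\nu+\lfloor\nu/(N-1)\rfloor$. If this last integer is below $s$, the constant chain of length $N-1$ with that value attains the bound. Since $(m-\lambda)/(2m+1)$ increases with $m$, the formula follows. □

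**Proof of Corollary 2.2.** Put $m=\nu+\lfloor(\nu-j)/(2K-1)\rfloor$. If $s\le m$, every chain of length at most $2K-1$ has all $r_i\ge j$. Then (4.1) gives $\rho_{2K}=\rho_K=\rho_1$. If $s>m$, the constant chain with value $m$ and length $2K-1$ ends with some $r<j$. Hence
$$
\rho_{2K}\le\frac{(m-j)(s-r)}{(m-r)(2s+1)}<\frac{s-j}{2s+1}.\qquad\square
$$

**Proof of Corollary 2.3.** The chain consisting of the single entry $j$ has $r_1=\max(2\nu-j-1,-1/2)$ and $\rho(\mathbf m)=\alpha/p$. For $n_*=n$ it has $t_1=n^{-\alpha}$. The values of all other chains of length at most one stay bounded away from zero as $p\to\infty$. Fix a finite $p$ so large that $R_n\asymp n^{-\alpha/p}$ for $K=1$, and write $\widehat T=\{\widehat\tau\}$.

If $\widehat\tau\ne\tau$, then $\widehat f^{(j)}-f^{(j)}$ jumps by at least $\Delta$ at $\tau$. By (A.1), it exceeds $\Delta/4$ in absolute value on an interval of length $\min(|\widehat\tau-\tau|,c)$ on one side of $\tau$, where $c>0$ is a constant. Therefore $|\widehat\tau-\tau|\lesssim\|\widehat f^{(j)}-f^{(j)}\|_p^p$. Theorem 2.1 with $q=p$ gives the upper bound.

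For the same chain, the polynomials $P_0$ and $P_1$ in Lemma 4.5 have degree $j$ and leading coefficients $-1$ and $1$. The densities $f_v$ and $f_{v-\psi}$ from (4.15) therefore belong to $\mathcal F_\Delta$ when $\Delta\le\kappa$. Their discontinuity points are $u_1\asymp n^{-\alpha}$ apart, which gives the lower bound. □

**Proof of Theorem 2.2.** For (i), order the classes so that $\beta_1\ge\beta_2\ge\cdots$. Define $e_I$ using the largest of the degrees $S$. Projections of lower degree are then also controlled, up to a constant. Call $u$ *acceptable* if $e_I(u)<C\sigma(|I|,\log n)$ for all $I\in\mathcal D$. By (4.4), for large $C$ the true density is acceptable with probability at least $1-1/n$. Choose an acceptable density $\widetilde f$, measurably as before, from the first class which contains one. Put $\widetilde f=1$ if there is none.

If $f\in\mathcal F^{(a)}$ is acceptable, then $\widetilde f\in\mathcal F^{(b)}$ for some $b\le a$. Apply Lemma 4.4 to $\widetilde f-f$, with $s=\min(s^{(a)},s^{(b)})$ and $N=K_0=K^{(a)}+K^{(b)}$. By (2.4),
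$$
\|\widetilde f^{(j)}-f^{(j)}\|_p\lesssim\Big(\frac{\log n}{n}\Big)^{\frac{s-j}{2s+1}}+\Big(\frac{\log n}{n}\Big)^{\rho_N(s)}\lesssim\Big(\frac{\log n}{n}\Big)^{\beta_a}.
$$
The event that $f$ is not acceptable contributes $O(1/n)$ to the risk.

For (ii), suppose that (2.4) fails for $a$ and $b$, where $s^{(a)}\ge s^{(b)}$. Put $N=K^{(a)}+K^{(b)}$. Construct $\psi$ with smoothness $s^{(b)}$, $n_*=n$ and a chain attaining $\rho_N(s^{(b)})$. In (4.15), take $|T|\le K^{(a)}$ and $|T'|\le K^{(b)}$. Since $v$ is piecewise polynomial with bounded coefficients, $f_v\in\mathcal F^{(a)}$. Also $f_{v-\psi}\in\mathcal F^{(b)}$. Every estimator has risk $\gtrsim n^{-\rho_N(s^{(b)})}$ at one of these two densities. Take $\varepsilon=\min(\beta_a,\beta_b)-\rho_N(s^{(b)})$.

For (iii), the cases of equal $s^{(a)}$ and of equal $K^{(a)}$ follow from the definition of $\beta_a$ and the monotonicity of $\rho_N$ in $N$. Let $j=0$. For $p\le2$, the left side of (2.4) is at least $1/2$. For $p>2$, Corollary 2.1 shows that $\rho_N(s)$ is an increasing function of $\min\{s,\nu+\lfloor\nu/(N-1)\rfloor\}$. Since $K^{(a)}+K^{(b)}\le2\max(K^{(a)},K^{(b)})$, the left side of (2.4) is at least the smaller of $\rho_{2K^{(a)}}(s^{(a)})$ and $\rho_{2K^{(b)}}(s^{(b)})$. □
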